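# Which surrogate functions guarantee policy improvement?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many policy gradient methods maximize a linearization of the return minus a divergence penalty averaged over the states of the current policy. Vaswani et al. (2022) proved that such updates improve the policy under any parameterization, provided a convexity condition holds. We replace that condition by one that is necessary and sufficient: a mirror map admits a step-size guaranteeing improvement in every MDP if and only if its divergence dominates a multiple of the squared Hellinger distance. The key step bounds the linearization error linearly in the on-policy average of that distance, with no dependence on the number of states, the number of actions or the smallest action probability. For the entropy mirror map, this raises the step-size from $(1-\gamma)^3/(2\gamma|\mathcal A|)$ to order $(1-\gamma)/\sqrt\gamma$, which we show is optimal. The guarantee extends to surrogates built from $n$ samples, with error of order $1/n$. For convex policy classes with gradient dominance, we improve the rate of entropic mirror ascent from $T^{-2/7}$ to $T^{-1/2}$, and obtain the rate $1/T$ by reweighting the penalty.

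## 1 INTRODUCTION

TRPO (Schulman et al., 2015), PPO (Schulman et al., 2017) and MDPO (Tomar et al., 2020) reuse each batch of data by maximizing a *surrogate function*. In practice, the distance to the current policy is averaged over the states that this policy visits. The classical theory does not match this practice. Its error bounds involve a maximum over states (Kakade and Langford, 2002; Schulman et al., 2015), or are first order in the policy change (Achiam et al., 2017). Recent refinements have the same features (Li et al., 2025; Qi et al., 2026), or require a lower bound on all action probabilities (Sherman et al., 2025a).

The FMA-PG framework of Vaswani et al. (2022) works with averaged penalties. Its main theorem gives monotonic improvement for any parameterization when $J+\phi/\eta$ is convex, where $J$ is the return, $\phi$ the mirror map and $\eta$ the step-size. A separate argument there handles the forward KL divergence. However, for the entropy mirror map used by MDPO, the convexity condition can force $\eta\to0$ as the policy becomes deterministic (Section 5.1). This leaves open *which penalties guarantee improvement, and with what step-size*. Our contributions are as follows.

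**A Hellinger bound on the linearization error**: In Section 4, we bound the error of the linearized return by the on-policy average of the squared Hellinger distance. This gives monotonic improvement, with an explicit step-size, for every divergence that dominates a multiple of that distance.

**A matching converse**: No other mirror map has a positive step-size that works in all MDPs. For every mirror map, our step-size is optimal up to a universal constant as $\gamma\to1$.

**Improvement from samples**: Vaswani et al. (2022) assume exact action values. We prove a guarantee for Monte Carlo surrogates that is uniform over a policy class and assumes no bound on the importance ratios.

**Step-sizes and rates for specific methods**: In Section 5, we determine the optimal order of the step-size for both KL penalties at every discount factor. We also improve the best-in-class convergence rates of Sherman et al. (2025a,b).

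## 2 PROBLEM FORMULATION

Let an MDP have a finite state set $\mathcal S$, an action set $\mathcal A$ of size $2\le A<\infty$, transitions $P$, rewards $r(s,a)\in[0,1]$, initial distribution $d_0$ and discount $\gamma\in(0,1)$. Put $H=1/(1-\gamma)$. A policy $\pi$ plays the distribution $\pi_s$ in state $s$. Its value functions are $V^\pi$ and $Q^\pi$, and its return is $J(\pi)=\langle d_0,V^\pi\rangle$. Its occupancy measure $d^\pi(s)=\sum_{k\ge0}\gamma^k\Pr_\pi(s_k=s)$ has total mass $H$.

We let $B>0$ be an upper bound on the action values of all policies. One can always take $B=H$. If the total reward of each trajectory is at most one, one can take $B=1$.

The current policy is $\pi_t$. Writing $Q_s=Q(s,\cdot)$, the performance difference lemma (Kakade and Langford, 2002) states that

$$J(\pi)=J(\pi_t)+\sum_s d^{\pi_t}(s)\,\langle \pi_s-\pi_{t,s},\,Q^{\pi}_s\rangle. \tag{1}$$

By the policy gradient theorem, the linearization of $J$ at $\pi_t$ is

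$$L_t(\pi)=J(\pi_t)+\sum_s d^{\pi_t}(s)\,\langle \pi_s-\pi_{t,s},\,Q^{\pi_t}_s\rangle. \tag{2}$$

The squared Hellinger distance is $h(q,p)=\sum_a(\sqrt{q_a}-\sqrt{p_a})^2\in[0,2]$. It is at most $\mathrm{KL}(q\|p)$ and at most $\mathrm{KL}(p\|q)$.

## 3 SURROGATE FUNCTIONS WITH A GENERAL DIVERGENCE

### 3.1 The Update

A *divergence* is a function $D(q,p)\ge0$ on pairs of full-support action distributions, with $D(p,p)=0$. Policies are taken to have full support whenever a general $D$ appears. Define

$$D_t(\pi)=\sum_s d^{\pi_t}(s)\,D(\pi_s,\pi_{t,s}),\qquad \ell_t(\pi)=L_t(\pi)-\frac1\eta D_t(\pi). \tag{3}$$

We write $h_t(\pi)$ for $D_t(\pi)$ when $D=h$.

When $D$ is the Bregman divergence of a mirror map, (3) is the FMA-PG surrogate for the direct representation. The *reverse* KL, $D(q,p)=\mathrm{KL}(q\|p)$, gives MDPO. The *forward* KL, $D(q,p)=\mathrm{KL}(p\|q)$, gives the penalized forms of TRPO and PPO. Given a parameterization $\theta\mapsto\pi(\theta)$, we study the algorithm of Vaswani et al. (2022).

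> **Algorithm 1.** For $t=0,\dots,T-1$:
> 1. Form $\ell_t$ at $\pi_t=\pi(\theta_t)$ and set $\omega_0=\theta_t$.
> 2. For $k=0,\dots,m-1$, set $\omega_{k+1}=\omega_k+\alpha\nabla_\omega\ell_t(\pi(\omega_k))$.
> 3. Set $\theta_{t+1}=\omega_m$.

### 3.2 Safe Step-sizes

Fix $\mathcal A$, $D$ and $\gamma$. We call $\eta>0$ *safe* if, in every MDP and for every pair of policies,

$$\ell_t(\pi)>\ell_t(\pi_t)\quad\Longrightarrow\quad J(\pi)\ge J(\pi_t).$$

With a safe step-size, no progress on the surrogate can lower the return, whatever the parameterization or inner optimizer. Let $\eta^*(D,\gamma)$ be the supremum of the safe step-sizes, or $0$ if there are none. We will show that it is governed by

$$\kappa(D)=\inf_{p\ne q}\frac{D(q,p)}{h(q,p)}.$$

The converse needs one mild condition. We call $D$ *regular* if there are a distribution $p^0$ and constants $M_0,y_0>0$ such that $p^y:=p^0+y(e_1-e_2)$ has full support and

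$$D(p^y,p^0)\le M_0y^2\qquad\text{for all }|y|\le y_0.$$

Both KL divergences and $h$ are regular. So is the Bregman divergence of every differentiable convex mirror map: along a line, its derivative is monotone and hence differentiable at some point.

## 4 THEORETICAL GUARANTEES

We first bound the linearization error. All results in this section are proved in Appendix A.

**Proposition 1 (Hellinger bound).** *Let $\Lambda=B\min\{7/2,\,6\sqrt\gamma\}$. For all policies $\pi$ and $\pi_t$, with or without full support,*

$$J(\pi)\ \ge\ L_t(\pi)-\Lambda\,h_t(\pi).$$

*For the choice $B=H$, we also have $|J(\pi)-L_t(\pi)|\le\Lambda\,h_t(\pi)$.*

The difficulty is that $\pi$ may often visit states to which $d^{\pi_t}$ gives almost no weight. The proof avoids comparing occupancy measures. It uses a potential of the pair $(V^\pi(s),V^{\pi_t}(s))$ that telescopes along the trajectories of $\pi_t$.

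**Theorem 1 (Policy improvement without convexity).** *If $0<\eta\le\kappa(D)/\Lambda$, then $\ell_t\le J$. Suppose also that $\pi(\theta)$ is differentiable, that each $\ell_t(\pi(\cdot))$ is $\beta$-smooth, and that $0<\alpha\le1/\beta$. Then for every $m\ge1$, Algorithm 1 satisfies*

$$J(\pi_{t+1})\ge J(\pi_t)+\frac\alpha2\sum_{k<m}\|\nabla_\omega\ell_t(\pi(\omega_k))\|^2,\qquad \min_{t<T}\|\nabla_\theta J(\pi(\theta_t))\|^2\le\frac{2B}{\alpha T}.$$

The condition on $\eta$ involves neither the current policy nor the size of the MDP. The next result shows that it cannot be weakened, apart from its constant.

**Theorem 2 (Characterization of safe divergences).** *Let $D$ be regular.*

*(i) For every $\gamma\in(0,1)$, we have $\eta^*(D,\gamma)>0$ if and only if $\kappa(D)>0$.*

*(ii) As the horizon grows,*

$$\frac27\kappa(D)\le\liminf_{\gamma\to1}\frac{\eta^*(D,\gamma)}{1-\gamma}\le\limsup_{\gamma\to1}\frac{\eta^*(D,\gamma)}{1-\gamma}\le11\,\kappa(D).$$

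Thus, *up to a constant, the squared Hellinger distance is the smallest on-policy penalty that guarantees improvement*.

We now remove the assumption that $d^{\pi_t}$ and $Q^{\pi_t}$ are known. Draw $n$ i.i.d. triples $(s_i,a_i,G_i)$ with $s_i\sim d^{\pi_t}/H$ and $a_i\sim\pi_{t,s_i}$, where $G_i\in[0,B]$ has conditional mean $Q^{\pi_t}(s_i,a_i)$. With $\rho_i=\pi(a_i|s_i)/\pi_t(a_i|s_i)$, define the empirical gain

$$\hat g_t(\pi)=\frac Hn\sum_{i=1}^n\Big[G_i\big(\min\{\rho_i,2\}-1\big)-\frac1\eta D(\pi_{s_i},\pi_{t,s_i})\Big].$$

**Theorem 3 (Policy improvement from samples).** *Let $\Pi$ be a finite class fixed before sampling, and let $0<\eta\le\kappa(D)/(7B)$. With probability at least $1-\delta$, every $\pi\in\Pi$ satisfies*

$$J(\pi)-J(\pi_t)\ \ge\ \hat g_t(\pi)-\frac{44\,BH\log(|\Pi|/\delta)}{n}.$$

For a network stored in $b$ bits, $\log|\Pi|\le b$, so the theorem covers any inner optimizer run on the batch. Appendix A.4 also shows that clipping lowers the expected gain by at most $2B\,h_t(\pi)$, and that for $B=H$ an error of order $H^2\log|\Pi|/n$ is unavoidable for $\hat g_t$.

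**Comparison to trust region bounds**: For worst-case rewards in $[0,1]$, the known bounds on $L_t-J$ have the following orders. Here $\mathbb E$ averages over $s\sim d^{\pi_t}/H$, and TV is the total variation distance between $\pi_s$ and $\pi_{t,s}$.

| Source | Bound |
|---|---|
| Schulman et al. (2015) | $H^3\max_s\mathrm{TV}^2$ |
| Achiam et al. (2017) | $H^3\max_s\mathrm{TV}\cdot\mathbb E\,\mathrm{TV}$ |
| Sherman et al. (2025a) | $H^3\,\mathbb E\,\mathrm{TV}^2\big/\sqrt{\min_{s,a}\pi_t(a\mid s)}$ |
| Implied by Vaswani et al. (2022), see Section 5.1 | $H^2\,\mathbb E\,\mathrm{KL}(\pi_{t,s}\Vert\pi_s)$ |
| Proposition 1 | $H^2\,\mathbb E\,h$ |

The forward KL can exceed $h$ by an arbitrarily large factor, and is infinite when $\pi$ drops an action. Bounds with a maximum can be smaller than ours for particular pairs of policies, but that maximum cannot be estimated from on-policy samples. Li et al. (2025), Qi et al. (2026) and Hu et al. (2026) give finite-horizon bounds for language models in terms of TV and forward KL. For a terminal reward in $[0,1]$, letting $\gamma\to1$ in Proposition 1 gives $L_t-J\le\frac72h_t$ at every sequence length.

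**Connection to other uses of the Hellinger distance**: Our choice of $h$ was suggested by its approximate subadditivity along trajectories (Jayram, 2009) and its role in horizon-free imitation learning (Foster et al., 2024). Those tools control $|J(\pi)-J(\pi_t)|$ rather than the second-order remainder. Trivedi et al. (2026) propose and evaluate Hellinger penalties for policy optimization.

**Comparison to finite-sample guarantees**: Lu et al. (2026) and Yoon et al. (2026) obtain improvement bounds from the concentration of estimators with bounded weights. Huang et al. (2026) analyze the statistical role of clipping in contextual bandits. Theorem 3 uses the standard Bernstein argument for fast rates, which applies because $h$ bounds both the linearization error and the variance.

## 5 INSTANTIATING THE GUARANTEES

We consider KL penalties first, then other mirror maps, and finally convergence rates. The proofs are in Appendix B.

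### 5.1 KL Penalties

Both KL divergences have $\kappa\ge1$. For them, Theorem 1 has the right order at every $\gamma$, and the failure beyond this threshold occurs for Algorithm 1 itself.

**Proposition 2 (Optimal step-size for KL penalties).** *Let $D$ be the forward or reverse KL divergence. Every*

$$\eta\le(1-\gamma)\max\Big\{\frac27,\ \frac1{6\sqrt\gamma}\Big\}$$

*is safe. Conversely, let $\eta>4(1-\gamma)/\sqrt\gamma$. Then there is an MDP with five states and two actions, and a log-linear policy with one parameter, such that $\ell_t$ is $\beta$-smooth for some $\beta$, yet $J(\pi_{t+1})<J(\pi_t)$ for every $\alpha\in(0,1/\beta]$ and all sufficiently large $m$.*

**Comparison to FMA-PG with the direct representation**: For the reverse KL, Proposition 2 of Vaswani et al. (2022) states the step-size $(1-\gamma)^3/(2\gamma A)$. At $\gamma=0.99$ and $A=10$, this is about $5\times10^{-8}$, whereas ours is about $3\times10^{-3}$. Their proof treats the mirror map as 1-strongly convex, which need not hold after weighting by $d^{\pi_t}$. Our result confirms their step-size for $\gamma\ge1/2$, and shows that it can lower the return when $A=2$ and $\gamma\le10^{-3}$.

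Our step-size could not be obtained by verifying their convexity condition, which is also assumed by Vaswani et al. (2023). Appendix B.1 gives an MDP in which convexity of $J+\phi/\eta$ forces $\eta\le4(1-\gamma)\sqrt{w/\gamma}$, where $w$ is one of the action probabilities of $\pi_t$.

**Comparison to FMA-PG with the softmax representation**: Extending Ghosh et al. (2020), Lemma 2 of Vaswani et al. (2022) gives

$$J(\pi)\ge J(\pi_t)+\sum_{s,a}d^{\pi_t}(s)\pi_t(a|s)\,Q^{\pi_t}(s,a)\log\rho,\qquad \rho=\frac{\pi(a|s)}{\pi_t(a|s)}.$$

Since $Q\log\rho\ge Q(\rho-1)-B(\rho-1-\log\rho)$, this already yields $\ell_t\le J$ for the forward KL with $\eta\le1/B$. We claim no improvement on that case as $\gamma\to1$. Gurucharan et al. (2026) derive a related logarithmic bound. Our potential adapts this logarithmic argument: shifting the values away from zero caps a ratio inside the logarithm, and the cap turns the forward KL into $h$.

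### 5.2 Other Mirror Maps and State Weights

Consider the mirror maps $\sum_a f(p_a)$ with $f''(x)=x^{\sigma-2}$. The values $\sigma=0,1,2$ give the log-barrier, the negative entropy and the Euclidean map.

If $\sigma\le1$, then $f''(x)\ge1/x$ on $(0,1]$, so $D\ge\mathrm{KL}\ge h$ and the safe step-sizes of Proposition 2 apply. If $\sigma>1$, raising one probability from $\epsilon$ to $2\epsilon$ costs $D=O(\epsilon^\sigma+\epsilon^2)$, while $h\ge(\sqrt2-1)^2\epsilon$. Hence $\kappa=0$ and *no step-size is safe*. For the Euclidean map, this agrees with the observation of Sherman et al. (2025a) that their smoothness constant must depend on the smallest action probability.

This obstruction is specific to the weights $d^{\pi_t}$. Let $\nu_t$ be the law of the state reached as follows: draw $s\sim d^{\pi_t}/H$, take one uniformly random action, and then follow $\pi_t$ for $k\ge0$ steps with probability $(1-\gamma)\gamma^k$. Rollouts of this kind are already used to estimate action values (Kakade and Langford, 2002).

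**Proposition 3 (One exploratory action suffices).** *Let $w_t=\frac12(d^{\pi_t}/H+\nu_t)$. For all policies $\pi$ and $\pi_t$,*

$$|J(\pi)-L_t(\pi)|\ \le\ R_t(\pi):=\tfrac12\sqrt A\,H^3\;\mathbb E_{s\sim w_t}\|\pi_s-\pi_{t,s}\|_1^2.$$

### 5.3 Convex Policy Classes

Let $\Pi$ be convex and compact, and put $J^*=\max_\Pi J$. As in Sherman et al. (2025a), assume *variational gradient dominance*: for some $C\ge1$ and $\varepsilon_0\ge0$,

$$J^*-J(\pi)\le C\max_{\tilde\pi\in\Pi}\langle\nabla J(\pi),\tilde\pi-\pi\rangle+\varepsilon_0\qquad\text{for all }\pi\in\Pi. \tag{4}$$

Let $\Pi^\epsilon$ consist of the policies $\pi^\epsilon=(1-\epsilon)\pi+\epsilon\cdot\mathrm{uniform}$ with $\pi\in\Pi$.

**Theorem 4 (Best-in-class convergence).** *Assume (4). Start in the class named below, and maximize each surrogate over that class to within $\zeta\ge0$.*

*(a) Let $T\ge CA/H$ and $\epsilon=\sqrt{CA/(HT)}$. MDPO over $\Pi^\epsilon$ with $\eta=2/(7H)$ satisfies*

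$$J^*-J(\pi_T)\le34\,C^{3/2}H^{5/2}\sqrt{A/T}+6\,CH\sqrt{A\zeta/\epsilon}+\varepsilon_0.$$

*(b) The surrogate $L_t-R_t$ over $\Pi$ satisfies*

$$J^*-J(\pi_T)\le\frac{8\,C^2\sqrt A\,H^3}{T}+3\,CA^{1/4}H^{3/2}\sqrt\zeta+\varepsilon_0.$$

**Comparison to known rates**: With exact updates, Sherman et al. (2025a) prove the rate $C^2A^{3/2}H^3T^{-2/7}$ for the method in (a), and $C^2A^{3/2}H^3T^{-2/3}$ for its Euclidean version. For a squared $\ell_1$ penalty with on-policy weights, Sherman et al. (2025b) obtain $C^2AH^4T^{-2/3}+CH^3\sqrt A\,T^{1/6}\sqrt\zeta$. Part (b) improves both terms. They also prove a $1/T$ rate for conservative policy iteration, which stores a mixture of $T$ actors. The method in (b) stores two.

## 6 CONCLUSION

An on-policy surrogate of the form (3), with a regular divergence, guarantees improvement exactly when its penalty dominates a multiple of the squared Hellinger distance. This gives step-sizes of optimal order, a finite-sample guarantee and faster convergence for convex classes.

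The numerical constants in our upper and lower bounds do not match. The converse is a worst-case statement, so larger steps may work for a particular MDP or parameterization. Theorem 3 needs unbiased returns and does not cover a biased critic. We do not know whether the exponent in Theorem 4(a) is optimal.

## Organization of the Appendix

- A: Proofs for Section 4
- B: Proofs for Section 5

## A Proofs for Section 4

### A.1 The Hellinger Bound

Set $c=1/4$, and for $u,v\ge0$ define the potential

$$\Phi(u,v)=u-v-(v+c)\log\frac{u+c}{v+c}=(u-v)^2\int_0^1\frac{z\,dz}{c+zu+(1-z)v}. \tag{5}$$

Both expressions equal $\int_{v+c}^{u+c}\big(1-\frac{v+c}x\big)\,dx$. The first is a relative entropy plus a linear function, so $\Phi$ is jointly convex. The second shows that $\Phi\ge0$.

**Lemma 1 (Choosing an action).** *For all distributions $p,q$ and vectors $u,v\in[0,1]^A$,*

$$\langle q-p,v-u\rangle+\Phi(\langle q,u\rangle,\langle p,v\rangle)-\sum_ap_a\Phi(u_a,v_a)\le\tfrac72\,h(q,p).$$

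*Proof.* Put $U_a=u_a+c$, $V_a=v_a+c$, $\bar U=\langle q,U\rangle$ and $\bar V=\langle p,V\rangle$. All of these lie in $[1/4,5/4]$. Let

$$y_a=\frac{U_a\bar V}{V_a\bar U},\qquad\text{so that}\qquad \sum_aq_aV_ay_a=\bar V,\qquad V_ay_a\le\frac{25}4.$$

Expanding $\Phi$, the left side of the lemma equals

$$\langle q,V\rangle-\bar V+\sum_ap_aV_a\log y_a=\sum_aV_a\big[q_a(1-y_a)+p_a\log y_a\big]. \tag{6}$$

For $y>0$, let $K=K(y)=\frac{14}5\max\{1,y/5\}$. The bounds on $V_a$ and $V_ay_a$ give $V_aK(y_a)\le7/2$. We claim that

$$\log y\le\frac{K(y-1)}{K+y-1}=K-\frac{K^2}{K+y-1}. \tag{7}$$

For $y\le5$, we have $K=14/5$. Let $f(y)$ be the right side of (7) minus the left. Then $f'(y)$ has the sign of $-(y-1)(y-(K-1)^2)$. So $f$ decreases up to $1$, increases up to $(K-1)^2$, and then decreases. Since $f(1)=0$ and $f(5)=28/17-\log5>0$, we get $f\ge0$ on $(0,5]$.

For $y\ge5$, we have $K=14y/25$ and $y-1\ge4y/5$. Hence

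$$\Big(\frac1K+\frac1{y-1}\Big)^{-1}\ge\frac y5\cdot\frac{28}{17}\ge\frac y5\log5\ge\log y,$$

because $(\log y)/y$ decreases for $y\ge e$. This proves (7).

Now take $y=y_a$ and $K=K(y_a)$. By (7) and the AM–GM inequality,

$$q_a(1-y)+p_a\log y\le K(p_a+q_a)-(K+y-1)q_a-\frac{K^2p_a}{K+y-1}\le K(\sqrt{q_a}-\sqrt{p_a})^2.$$

Substituting this into (6) proves the lemma. ∎

**Lemma 2 (Reward and discount).** *Let $b_\gamma=\dfrac{2(1-\gamma)}{5\gamma(1+4\gamma)}$. For $r\ge0$ and $u,v\in[0,1]$,*

$$\Phi(r+\gamma u,r+\gamma v)\le\gamma\,\Phi(u,v)-b_\gamma(\gamma u-\gamma v)^2.$$

*Proof.* Put $x_z=zu+(1-z)v\in[0,1]$. By (5) and $r\ge0$,

$$\begin{aligned}\gamma\Phi(u,v)-\Phi(r+\gamma u,r+\gamma v)&\ge\gamma(u-v)^2\int_0^1z\Big[\frac1{c+x_z}-\frac\gamma{c+\gamma x_z}\Big]dz\\&=\gamma(u-v)^2\int_0^1\frac{z\,c(1-\gamma)\,dz}{(c+x_z)(c+\gamma x_z)}\\&\ge\gamma(u-v)^2\,\frac{c(1-\gamma)}{2(c+1)(c+\gamma)}.\end{aligned}$$

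At $c=1/4$, the last expression equals $b_\gamma\gamma^2(u-v)^2$. ∎

*Proof of Proposition 1.* Divide the rewards by $B$. They stay nonnegative, and all values lie in $[0,1]$. Write $d=d^{\pi_t}$, $\mu(s,a)=d(s)\pi_t(a|s)$, $\Delta=Q^{\pi_t}-Q^\pi$, $W=\sum_{s,a}\mu(s,a)\Delta(s,a)^2$ and $h_t=h_t(\pi)$. By (1) and (2),

$$\mathcal E:=L_t(\pi)-J(\pi)=\sum_sd(s)\langle\pi_s-\pi_{t,s},\Delta_s\rangle. \tag{8}$$

Let $\Phi_s=\Phi(V^\pi(s),V^{\pi_t}(s))$ and $\Phi_{s,a}=\Phi(Q^\pi(s,a),Q^{\pi_t}(s,a))$. Apply Lemma 1 in each state, with $(q,u)=(\pi_s,Q^\pi_s)$ and $(p,v)=(\pi_{t,s},Q_s^{\pi_t})$. Summing with weights $d(s)$ gives

$$\mathcal E\le\tfrac72h_t+\sum_{s,a}\mu(s,a)\Phi_{s,a}-\sum_sd(s)\Phi_s.$$

The Bellman equations, Lemma 2 and the convexity of $\Phi$ give

$$\Phi_{s,a}\le\gamma\sum_{s'}P(s'|s,a)\Phi_{s'}-b_\gamma\Delta(s,a)^2.$$

Moreover, $\gamma\sum_{s,a}\mu(s,a)P(s'|s,a)=d(s')-d_0(s')\le d(s')$. Since $\Phi\ge0$, we obtain

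$$\mathcal E\le\tfrac72h_t-b_\gamma W. \tag{9}$$

This proves the bound with constant $7/2$.

For the other constant, insert $q-p=2\sqrt p(\sqrt q-\sqrt p)+(\sqrt q-\sqrt p)^2$ into (8). Cauchy–Schwarz and $|\Delta|\le\gamma$ give

$$\mathcal E\le2\sqrt{h_tW}+\gamma h_t. \tag{10}$$

Let $g=\sqrt\gamma$. Add $g$ times (9) to $1-g$ times (10), and use $2(1-g)\sqrt{h_tW}-gb_\gamma W\le(1-g)^2h_t/(gb_\gamma)$. The result is

$$\mathcal E\le g\Big[\frac72+g(1-g)+\frac{5(1+4g^2)(1-g)}{2(1+g)}\Big]h_t=g\Big[6-\frac{g(4-10g+11g^2)}{1+g}\Big]h_t\le6g\,h_t,$$

since $4-10g+11g^2$ has negative discriminant. Multiplying by $B$ proves the lower bound.

Finally, replacing the original rewards $r$ by $1-r$ changes the sign of $L_t-J$ and preserves $h_t$. This gives the two-sided bound for $B=H$. ∎

### A.2 Policy Improvement

*Proof of Theorem 1.* We have $D_t/\eta\ge\kappa(D)h_t/\eta\ge\Lambda h_t$. So Proposition 1 gives $\ell_t\le J$, with equality at $\pi_t$.

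The ascent argument is now that of Vaswani et al. (2022). By smoothness, inner step $k$ raises the surrogate by at least $\frac\alpha2\|\nabla_\omega\ell_t(\pi(\omega_k))\|^2$. Summing over $k$ and using $J(\pi_{t+1})\ge\ell_t(\pi_{t+1})$ gives the first inequality.

The nonnegative function $(J-\ell_t)(\pi(\theta))$ vanishes at $\theta_t$, so its gradient vanishes there. The $k=0$ term is therefore $\frac\alpha2\|\nabla_\theta J(\pi(\theta_t))\|^2$. Summing over $t$ and using $0\le J\le B$ gives the second inequality. ∎

### A.3 The Converse

A *bandit state* is a state in which action 1 pays $1$, all other actions pay $0$, and every action leads to an absorbing state with zero reward. In the constructions below, unspecified rewards are zero, and $\pi=\pi_t$ wherever the policies are unspecified.

**Lemma 3.** *Let $D$ be regular and $\eta$ safe. In any MDP, if $L_t(\pi)=J(\pi_t)$, then $J(\pi_t)-J(\pi)\le D_t(\pi)/\eta$.*

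*Proof.* Put $x=D_t(\pi)/\eta$ and $x'=J(\pi_t)-J(\pi)$, and suppose that $x'>x$. Add a bandit state in which $\pi_t$ plays $p^0$ and $\pi$ plays $p^y$. Started from this state, the return rises by $y$, and the surrogate rises by $y'\ge y-M_0y^2/\eta$.

Choose $y>0$ so small that $y'>0$ and $x/y'<x'/y$. Pick $w$ strictly between these two ratios. Start in the new state with probability $w/(1+w)$, and from $d_0$ otherwise. The surrogate then changes by $(wy'-x)/(1+w)>0$, while the return changes by $(wy-x')/(1+w)<0$. This contradicts safety. ∎

*Proof of Theorem 2.* Theorem 1 with $B=H$ gives the "if" part of (i) and the lower bound in (ii). For the rest, let $\eta$ be safe, fix full-support distributions $p\ne q$, and write $h=h(q,p)$.

*(i)* Define

$$z_a=\frac{q_a-p_a}{q_a+p_a},\qquad S=\sum_a\frac{(q_a-p_a)^2}{q_a+p_a}\ge h,\qquad\lambda=\min\Big\{\frac{y_0}2,\frac\eta{2M_0}\Big\},$$

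and let $y_a=-\lambda(z_a-\langle p,z\rangle)$. Then

$$|y_a|\le y_0,\qquad\sum_ap_ay_a=0,\qquad\sum_aq_ay_a=-\lambda S,\qquad\sum_ap_ay_a^2\le\lambda^2S.$$

In the initial state, let $\pi_t$ play $p$ and $\pi$ play $q$. Each action $a$ leads to its own bandit state, where $\pi_t$ plays $p^0$ and $\pi$ plays $p^{y_a}$.

All initial actions have the same value under $\pi_t$, so $L_t(\pi)-J(\pi_t)=\gamma\sum_ap_ay_a=0$. Also $J(\pi_t)-J(\pi)=\gamma\lambda S$. Lemma 3 gives

$$\eta\gamma\lambda S\le D(q,p)+\gamma M_0\lambda^2S.$$

Hence $D(q,p)\ge\frac12\eta\gamma\lambda\,h$. Since $\lambda$ does not depend on $p$ or $q$, we conclude that $\kappa(D)>0$.

*(ii)* Let $n=\lceil2/h\rceil$ and $x=nh/2\in[1,2]$. Choose $F\subseteq\mathcal A^n$ attaining the total variation distance $\tau=q^{\otimes n}(F)-p^{\otimes n}(F)$. Since $\min\{a,b\}\le\sqrt{ab}$,

$$\tau\ge1-\Big(\sum_a\sqrt{p_aq_a}\Big)^n=1-(1-h/2)^n\ge1-e^{-x}.$$

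The function $(1-e^{-x})^2$ is concave on $[1,2]$ and exceeds $4x/11$ at both endpoints. Therefore $\tau^2\ge2nh/11$.

Let the states be the action sequences of length at most $2n$, starting from the empty sequence. Each action is appended to the sequence, and sequences of length $2n$ are absorbing. Before absorption, $\pi_t$ plays $p$ and $\pi$ plays $q$.

Put $a_0=p^{\otimes n}(F)$, $f=\mathbf 1_F-a_0$ and $b=\max\{a_0,1-a_0\}^2$. The absorbing state $(w,w')\in\mathcal A^n\times\mathcal A^n$ pays $b-f(w)f(w')$ at every step. This reward lies between $0$ and $b+a_0(1-a_0)=\max\{a_0,1-a_0\}\le1$.

Under $\pi_t+\lambda(\pi-\pi_t)$, the two halves $w,w'$ are i.i.d. The return is therefore $\gamma^{2n}H(b-\psi(\lambda)^2)$, where $\psi(\lambda)=\mathbb Ef(w)$ is a polynomial with $\psi(0)=0$ and $\psi(1)=\tau$. Its derivative at $\lambda=0$ vanishes, so $L_t(\pi)=J(\pi_t)$. Since $D_t(\pi)\le2nD(q,p)$, Lemma 3 gives

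$$\eta H\le\frac{2nD(q,p)}{\gamma^{2n}\tau^2}\le11\,\gamma^{-2n}\,\frac{D(q,p)}{h(q,p)}.$$

Take the supremum over safe $\eta$, let $\gamma\to1$, and then take the infimum over $p$ and $q$. ∎

### A.4 Improvement from Samples

*Proof of Theorem 3.* Fix $\pi$. Write $h_s=h(\pi_s,\pi_{t,s})$, $\bar h=\mathbb Eh_s=h_t(\pi)/H$ and $j=(J(\pi)-J(\pi_t))/(BH)$. For one sample, put

$$X=\frac GB\big(\min\{\rho,2\}-1\big),\qquad Y=X-7h_s\le1.$$

The condition on $\eta$ gives $\hat g_t(\pi)\le\frac{BH}n\sum_iY_i$.

Since $G\ge0$, clipping can only lower the mean, so $BH\,\mathbb EX\le L_t(\pi)-J(\pi_t)$. Proposition 1 then gives $\mathbb EY\le j-\frac72\bar h$.

Next, $|\min\{\rho,2\}-1|\le(1+\sqrt2)|\sqrt\rho-1|$ gives $\mathbb EX^2\le6\bar h$, and $h_s\le2$ gives $\mathbb Eh_s^2\le2\bar h$. By Minkowski's inequality,

$$\mathbb EY^2\le(\sqrt6+7\sqrt2)^2\,\bar h\le154\,\bar h.$$

Take $\lambda=1/44$, so that $154\lambda=7/2$. Using $e^z\le1+z+z^2$ for $z\le1$,

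$$\mathbb Ee^{\lambda Y}\le\exp(\lambda\mathbb EY+\lambda^2\mathbb EY^2)\le e^{\lambda j}.$$

By Markov's inequality, $\frac1n\sum_iY_i>j+44\log(|\Pi|/\delta)/n$ has probability at most $\delta/|\Pi|$. A union bound over $\Pi$ completes the proof. ∎

**Cost of clipping.** The inequality $(\rho-2)_+\le2(\sqrt\rho-1)^2$ gives $\mathbb E\hat g_t(\pi)\ge\ell_t(\pi)-J(\pi_t)-2B\,h_t(\pi)$.

**Necessity of the error term.** Let $k\ge1$ and $n\ge kH$. Give each of $k$ states initial probability $H/n$, and put the remaining mass on an absorbing state. Each of the $k$ states has a good action of value $H$ and a bad action of value $0$, both leading to absorbing states. Let $\pi_t$ play the good action with probability $3/4$. Let $\Pi$ consist of the $2^k$ policies that play it with probability $3/4$ or $1/4$ in each state.

Each of the $k$ states is missed by the sample with probability $(1-1/n)^n\ge1/4$. By Markov's inequality applied to the number of states seen, at least $k/8$ are missed with probability at least $1/7$. The policy that differs from $\pi_t$ exactly on the missed states then has $\hat g_t=0$, but loses at least $kH^2/(16n)$ in return.

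## B Proofs for Section 5

### B.1 KL Penalties

*Proof of Proposition 2.* Safety follows from Theorem 1 with $B=H$ and $\kappa\ge1$.

For the converse, let the actions be $+$ and $-$. From the initial state $s_0$, action $\pm$ pays nothing and leads to $s_\pm$. In both $s_+$ and $s_-$, action $+$ pays $1$ and leads to an absorbing state paying $1$, while action $-$ pays $0$ and leads to an absorbing state paying $0$.

Let $x,y_+,y_-$ be the values of $2\pi(+|s)-1$ at $s_0,s_+,s_-$. With $\pi_t$ uniform,

$$J=\frac{\gamma H}4\big[2+y_++y_-+x(y_+-y_-)\big],\qquad L_t=\frac{\gamma H}4\big[2+y_++y_-\big]. \tag{11}$$

For $\xi\in(0,1]$, take the log-linear policy

$$x=\tanh(\sqrt\gamma\,\theta),\qquad y_\pm=\tanh((\xi\mp1)\theta),$$

which is uniform in the absorbing states, and let $\theta_t=0$.

For logits $\pm z$, the forward and reverse KL divergences relative to the uniform distribution are $\log\cosh z$ and $z\tanh z-\log\cosh z$. Both have bounded second derivatives, so $\ell_t$ is $\beta$-smooth for some $\beta$. Both equal $z^2/2+O(z^4)$. Since $d^{\pi_t}(s_0)=1$ and $d^{\pi_t}(s_\pm)=\gamma/2$, Taylor expansion gives, uniformly in $\xi$,

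$$\ell_t'(\theta)=\frac{\gamma H\xi}2-\frac{\gamma(2+\xi^2)}\eta\theta+O(\theta^2),\qquad J(\theta)-J(0)=\frac{\gamma H}2\big(\xi\theta-\sqrt\gamma\,\theta^2\big)+O(\theta^3).$$

As $\xi\to0$, the first positive zero of $\ell_t'$ is thus $\theta^*=\frac14\eta H\xi\,(1+o(1))$, and

$$J(\theta^*)-J(0)=\frac{\gamma H\xi\theta^*}2\Big(1-\frac{\sqrt\gamma\,\eta H}4+o(1)\Big).$$

By the assumption on $\eta$, we can fix $\xi$ so small that this is negative.

For $\alpha\le1/\beta$, the map $\theta\mapsto\theta+\alpha\ell_t'(\theta)$ is nondecreasing and fixes $\theta^*$. As $\ell_t'>0$ on $[0,\theta^*)$, the inner iterates increase from $0$ and converge to $\theta^*$. Hence $J(\pi_{t+1})<J(\pi_t)$ for all large $m$. ∎

**Failure of the convexity condition.** In the same MDP, let $\pi_t(+|s_0)=w$ and $\phi(\pi)=\sum_sd^{\pi_t}(s)\sum_a\pi(a|s)\log\pi(a|s)$. By the formula for $J$ in (11), the Hessian of $J+\phi/\eta$ in $(x,y_+)$ at the uniform policy is

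$$\begin{pmatrix}1/\eta&\gamma H/4\\ \gamma H/4&\gamma w/\eta\end{pmatrix}.$$

It is positive semidefinite only if $\eta\le4(1-\gamma)\sqrt{w/\gamma}$.

### B.2 Exploratory Weights

*Proof of Proposition 3.* Put $\tau_s=\|\pi_s-\pi_{t,s}\|_1$ and $\bar d=d^{\pi_t}/H$. Let $\nu_{s,a}$ be the law $\nu_t$ conditioned on the first state and action being $(s,a)$.

Since $Q^\pi\in[0,H]$, we have $|\langle\pi_s-\pi_{t,s},Q^\pi_s\rangle|\le H\tau_s/2$. Applying (1) with initial distribution $P(\cdot|s,a)$ shows that $\Delta=Q^{\pi_t}-Q^\pi$ satisfies

$$|\Delta(s,a)|\le\tfrac12H^2\,\mathbb E_{\nu_{s,a}}\tau.$$

Bounding a maximum by a sum and using Jensen's inequality,

$$\mathbb E_{s\sim\bar d}\max_a\Delta(s,a)^2\le\tfrac14AH^4\,\mathbb E_{\nu_t}\tau^2.$$

By (8), Cauchy–Schwarz and AM–GM,

$$|J(\pi)-L_t(\pi)|\le H\,\mathbb E_{\bar d}\big[\tau_s\max_a|\Delta(s,a)|\big]\le\tfrac12\sqrt A\,H^3\sqrt{\mathbb E_{\bar d}\tau^2\;\mathbb E_{\nu_t}\tau^2}\le R_t(\pi).\qquad∎$$

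### B.3 Convergence Rates

As in Sherman et al. (2025a), we transfer gradient dominance to $\Pi^\epsilon$ and combine it with a lower bound on the progress of each step.

**Lemma 4.** *Under (4), every $\pi^\epsilon\in\Pi^\epsilon$ satisfies*

$$J^*-J(\pi^\epsilon)\le C\max_{\pi'\in\Pi^\epsilon}\langle\nabla J(\pi^\epsilon),\pi'-\pi^\epsilon\rangle+\varepsilon_0+6CH^3\epsilon.$$

*Proof.* By (1), for any rewards in $[0,1]$ and any initial distribution, the returns of $\pi$ and $\pi^\epsilon$ differ by at most $\epsilon H^2$. Hence $\|Q^\pi-Q^{\pi^\epsilon}\|_\infty\le\epsilon H^2$. Taking indicators of sets of states as rewards also gives $\|d^\pi-d^{\pi^\epsilon}\|_1\le2\epsilon H^2$. By (2), for every $\tilde\pi\in\Pi$,

$$|\langle\nabla J(\pi)-\nabla J(\pi^\epsilon),\tilde\pi-\pi\rangle|\le2\epsilon H^2\cdot H+H\cdot2\epsilon H^2=4\epsilon H^3.$$

Replacing $\tilde\pi-\pi$ by $\tilde\pi^\epsilon-\pi^\epsilon=(1-\epsilon)(\tilde\pi-\pi)$ changes the inner product with $\nabla J(\pi^\epsilon)$ by at most $\epsilon H^2$. Substituting into (4) therefore costs at most $\epsilon H^2+5C\epsilon H^3\le6CH^3\epsilon$. ∎

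*Proof of Theorem 4.* Let $\Pi'$ be the class being optimized over. Put

$$\Gamma_t=\max_{\pi\in\Pi'}\langle\nabla J(\pi_t),\pi-\pi_t\rangle\in[0,H^2],$$

and let $\tilde\pi$ attain the maximum. By Lemma 4 and (4), $J^*-J(\pi_t)\le C\Gamma_t+b$, where $b=\varepsilon_0+6CH^3\epsilon$ in case (a) and $b=\varepsilon_0$ in case (b).

For $\lambda\in[0,1]$, the policy $\pi_t+\lambda(\tilde\pi-\pi_t)$ lies in $\Pi'$. Its penalty is at most $M\lambda^2$, with $M$ as follows.

- In case (a), each state has $\mathrm{KL}(q\|p)\le\sum_a(q_a-p_a)^2/p_a\le2A\lambda^2/\epsilon$, so $M=7AH^2/\epsilon$.
- In case (b), each state has $\|q-p\|_1\le2\lambda$, so $M=2\sqrt A\,H^3$.

Both surrogates are lower bounds on $J$, by Propositions 1 and 3. Choosing $\lambda=\Gamma_t/(2M)\le1$ gives

$$J(\pi_{t+1})\ge J(\pi_t)+\frac{\Gamma_t^2}{4M}-\zeta.$$

Put $N=4MC^2$ and $\delta_t=J^*-J(\pi_t)-b$. Then $\delta_t\le H\le N/3$, and

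$$\delta_{t+1}\le f(\delta_t)+\zeta,\qquad f(x)=x-\frac{(x_+)^2}N.$$

The function $f$ is increasing on $(-\infty,N/2]$. We show by induction that $\delta_t\le x_t:=N/(t+2)+\sqrt{N\zeta}$, which is clear for $t=0$.

If $x_t>N/2$, then $x_{t+1}\ge\frac23x_t>N/3\ge\delta_{t+1}$. Otherwise,

$$\delta_{t+1}\le f(x_t)+\zeta\le x_t-\frac N{(t+2)^2}\le x_{t+1}.$$

Thus $J^*-J(\pi_T)\le N/T+\sqrt{N\zeta}+b$. Substituting $N=28C^2AH^2/\epsilon$ and the stated $\epsilon$ gives (a). Substituting $N=8C^2\sqrt A\,H^3$ gives (b). ∎
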